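# Online Auctions Against Moving Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online auctions for a digital good with valuations in $[1,h]$. Blum, Kumar, Rudra and Wu showed that such an auction can come within a factor $1+\epsilon$ of the best fixed price, up to an additive loss. We give a single auction that does this, for all $\epsilon$ at once, against every *schedule* of prices. Its additive loss is optimal up to an absolute constant, for every limit on the number of price changes and on their total size.

Against all schedules of total variation at most $V$, the optimal loss is
$$\Theta\Big(\tfrac1\epsilon\big(h+V\ln\ln h+V\ln^{3/2}\tfrac1\epsilon\big)\Big).$$
Against monotone schedules it is $\Theta(\frac h\epsilon\ln^{3/2}\frac1\epsilon)$, and against schedules with $k$ changes it is $\Theta((k+1)h/\epsilon)$. The best earlier bound in terms of $h$ and $\epsilon$ was $O(\frac h\epsilon\ln\frac1\epsilon)$, against a fixed price.

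## 1 Introduction

A seller of a digital good has unlimited supply and meets customers over time. Competitive analysis compares such a seller with one who knows the customers in advance but is restricted in how to price. The usual restriction is to one price for everybody. Yet a seller who knew the future would often discount a product as it ages, or follow seasonal demand. In this paper we determine what it costs to compete with such a seller.

We use the model of Bar-Yossef, Hildrum and Wu [3]. Bidders with valuations $\overline v=(v_1,\dots,v_n)\in[1,h]^n$ arrive in order. The auction picks a price $s_i$ using only the earlier bids and its own coins, collects $s_i$ if the bid is at least $s_i$, and records the bid. Truthful bidding is then a dominant strategy, so we identify bids with valuations. The expected revenue of auction $A$ is $R_A(\overline v)$.

A *schedule* is a vector $p\in[1,h]^n$. It earns $\mathrm{rev}(p,\overline v)=\sum_i p_i\mathbf 1[v_i\ge p_i]$. It has $k(p)=|\{i:p_{i+1}\ne p_i\}|$ changes and variation $V(p)=\sum_i|p_{i+1}-p_i|$. Our benchmark is
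$$\mathcal F_{k,V}(\overline v)=\max\{\mathrm{rev}(p,\overline v):k(p)\le k,\ V(p)\le V\},$$
where we may and do assume $V\le kh$. The optimal fixed price revenue is $\mathcal F=\mathcal F_{0,0}$. An auction has *additive loss* $f$ against a benchmark if $(1+\epsilon)R_A$ is always at least the benchmark minus $f$.

The main theorem of Blum, Kumar, Rudra and Wu [5, Theorem 2] says that weighted majority is $(1+\epsilon)$-competitive with $\mathcal F$ once $\mathcal F\ge\frac{24h}{\epsilon^2}(\ln\ln h+\ln\frac4\epsilon)$. Blum and Hartline [4] reduced the additive loss to $O(\frac h\epsilon\ln\frac1\epsilon)$, and applied their auction to bidders with a one-dimensional attribute. Bubeck et al. [7] record a lower bound of $\Omega(h/\epsilon)$. They also replace $h$ by the best fixed price, at the cost of a logarithmic factor; we do not pursue that refinement.

Moving benchmarks are familiar in learning theory. Expert tracking [10] applies here, but its bound charges $h/\epsilon$ times a logarithm for each change, however small. Zinkevich's path-length bound [18] needs convexity. The results of [2] and [13] restrict the input, to be dispersed or slowly moving respectively. Monotone schedules were studied as a benchmark for offline auctions by Leonardi and Roughgarden [12].

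In Section 2, we present the auction and prove that it is optimal. Write $L(x)=2+\ln x$ and $\rho=kh/V\ge1$, and let
$$\Phi_\epsilon(k,V)=\frac1\epsilon\Big(h+V\,L\big(\min\{\rho,1/\epsilon\}\big)^{3/2}+V\ln L\big(\min\{\rho,h\}\big)\Big),$$
with $\Phi_\epsilon(k,0)=h/\epsilon$. Theorem 3 shows that the auction has additive loss $O(\Phi_\epsilon(k,V))$ against $\mathcal F_{k,V}$, without knowing $n$, $\epsilon$, $k$ or $V$. Theorem 4 shows that for $h\ge2$ and $\epsilon\le1/12$, every auction has loss $\Omega(\Phi_\epsilon(k,V))$. Thus the $\ln\ln h$ term of [5], which can be removed for a fixed price, is unavoidable once the price may move up and down. In Section 3, we prove the estimate on random bidders that the analysis needs.

Our auction simulates fictitious bidders until a revenue target is met, and charges the critical bid of the last one. Fictitious bids appear in [4]. Abernethy, Warmuth and Yellin [1] solved an experts game through the expected length of a random playout. Chen, Gravin and Lu [8] showed that the equal revenue distribution is the worst case for monotone benchmarks in offline auctions.

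The exponent $3/2$ comes from the $\log^{3/4}$ law for planar matching [11,14,15]. Our upper bound adapts Talagrand's ellipsoid approach to that law [16], and one of our lower bounds adapts Shor's construction [15]. The $\ln\ln h$ lower bound is in the spirit of Taylor's theorem on Brownian variation [17]. We prove all the versions that we use.

## 2 Online auctions: the game against price schedules

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The variables $y_1,y_2,\dots$ are independent, with the *equal revenue* distribution on $[1,h]$: $\Pr[y_i\ge s]=1/s$ for $s\in[1,h]$.

We measure the movement of a schedule in two ways. For $\eta\in(0,1]$, let
$$Q_\eta(k,V)=V\,L\big(\min\{kh/V,1/\eta\}\big)^{3/2},\qquad D(p)=\sum_i\Big|\int_{p_i}^{p_{i+1}}\ln L(h/x)\,dx\Big|,$$
with $Q_\eta(k,0)=0$. Put $Q_\eta(p)=Q_\eta(k(p),V(p))$ and
$$\Lambda_\eta(p)=h+Q_\eta(p)+D(p).$$
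On $[1,\infty)$ the function $L(x)^{3/2}$ is increasing and concave, and $L(x)^{3/2}/x$ is decreasing. So $Q_\eta$ is nondecreasing in $k$ and $V$. Together with Jensen's inequality, this shows that if $p$ is cut into consecutive parts $p^j$, then
$$\sum_jQ_\eta(p^j)\le Q_\eta(p),\qquad\sum_jD(p^j)\le D(p).\tag{1}$$

The auction runs in epochs $j=0,1,\dots$. Let $C_0$ be the constant of Theorem 2 below, and set
$$G_j=4^jh,\qquad \pi_j(p)=C_0\min_{\eta\in\{1,\frac12,\dots,2^{-j}\}}\big(\eta G_j+\Lambda_\eta(p)/\eta\big).$$
The *target* $U_j$ is the set of nonempty valuation sequences $u$ for which some schedule $p$ has $\mathrm{rev}(p,u)\ge G_j+\pi_j(p)$.

A sequence in $U_j$ stays in $U_j$ if a valuation is raised. It also stays there if a bidder is inserted anywhere, since repeating an adjacent price does not change $\pi_j$. The members of $U_j$ of a given length form a closed set, since $\mathrm{rev}-\pi_j$ is upper semicontinuous and schedules range over a compact set. The auction is shown in Figure 1.

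> **Algorithm Playout**
>
> **Initialization:** Set $j=0$, and let $u$ be the empty sequence.
>
> **For each bidder** $i=1,\dots,n$:
>
> 1. Draw fresh $y_1,y_2,\dots$ until the first $m$ with $(u,y_m,y_{m-1},\dots,y_1)\in U_j$.
> 2. Set $s_i=\min\{x\in[1,h]:(u,x,y_{m-1},\dots,y_1)\in U_j\}$.
> 3. Observe $v_i$ and append it to $u$.
> 4. If $u\in U_j$, increase $j$ by one and empty $u$.

Fig. 1. The auction **Playout**. Each new fictitious bidder is placed directly after the real ones.

Let
$$\Psi_j(u)=\sum_{m\ge0}\Pr[(u,y_1,\dots,y_m)\notin U_j]$$
be the expected number of random bidders needed to bring $u$ into $U_j$. Given a schedule $p$ for $u$, extend it by repeating its last price. Each random bidder then pays $1$ in expectation and at most $h$. Wald's identity gives
$$\Psi_j(u)\le\big(G_j+\pi_j(p)-\mathrm{rev}(p,u)\big)_++h.\tag{2}$$
The same argument with a constant schedule shows that $\Psi_j(\emptyset)$ is finite.

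**Theorem 1** *If the bids in epoch $j$ are $u$, the expected revenue of* **Playout** *in that epoch is $\Psi_j(\emptyset)-\Psi_j(u)$.*

**Proof.** It suffices to show that a bidder with valuation $v$, arriving after $u\notin U_j$, pays $\Psi_j(u)-\Psi_j(u,v)$ in expectation.

Let $E_m$ be the event $(u,y_m,\dots,y_1)\notin U_j$. By closure under insertion, these events decrease with $m$. Their probabilities sum to $\Psi_j(u)<\infty$, so step 1 ends almost surely.

Let $x_m$ be the least $x$ with $(u,x,y_m,\dots,y_1)\in U_j$, or $\infty$ if there is none. Given $y_1,\dots,y_m$ for which $E_m$ holds, step 1 ends at the next draw with probability $1/x_m$. The bidder then pays $x_m\mathbf 1[v\ge x_m]$. The expected payment is therefore
$$\sum_{m\ge0}\Pr[E_m,\ v\ge x_m]=\sum_{m\ge0}\Pr\big[(u,y_m,\dots,y_1)\notin U_j,\ (u,v,y_m,\dots,y_1)\in U_j\big].$$
By closure under insertion, this equals $\Psi_j(u)-\Psi_j(u,v)$. $\square$

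It remains to show that random bidders are slow to reach the target. For a schedule $p$ on an interval $I$ of indices, let
$$X(p)=\sum_{i\in I}\big(p_i\mathbf 1[y_i\ge p_i]-1\big).$$
The following estimate is proved in Section 3.

**Theorem 2** *There is an absolute constant $C_0\ge1$ such that for all $G\ge1$ and $\eta\in\{1,\frac12,\frac14,\dots\}$,*
$$\mathbb E\max_{1\le m\le G}\ \sup_{p\in[1,h]^m}\Big(X(p)-C_0\big(\eta G+\Lambda_\eta(p)/\eta\big)\Big)_+\le Ch/\eta.$$

Combining the two theorems gives our main result.

**Theorem 3** *For every valuation sequence $\overline v$, every schedule $p$ and every $\epsilon\in(0,1]$,*
$$(1+\epsilon)R_{\mathbf{Playout}}(\overline v)\ge\mathrm{rev}(p,\overline v)-C\Lambda_\epsilon(p)/\epsilon.\tag{3}$$
*Consequently, the additive loss of* **Playout** *is at most*

*(a) $C\,\Phi_\epsilon(k,V)$ against $\mathcal F_{k,V}$;*

*(b) $C\frac h\epsilon L(\min\{k,1/\epsilon\})^{3/2}$ against the best monotone schedule with at most $k\ge1$ changes.*

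**Proof.** Let $T$ be the first time that $(y_1,\dots,y_T)\in U_j$. If $T\le G_j$, a schedule $q$ witnessing this satisfies $T\ge G_j-(X(q)-\pi_j(q))$. Summing the bound of Theorem 2 over $\eta\in\{1,\dots,2^{-j}\}$, we get
$$\Psi_j(\emptyset)=\mathbb E\,T\ge G_j-C\sqrt{hG_j}.\tag{4}$$

The division into epochs is determined by $\overline v$. Write $R=R_{\mathbf{Playout}}(\overline v)$. By Theorem 1 and (4), a completed epoch $j$ earns at least $G_j/2-Ch$. Every epoch but the last is completed, and the $G_j$ grow geometrically. Hence, summing over the nonempty epochs,
$$\sum_jG_j\le C(R+h).\tag{5}$$

Let $u^j$ and $p^j$ be the parts of $\overline v$ and $p$ in epoch $j$. Without its last bidder, $u^j$ is not in $U_j$, and truncating a schedule does not increase $\pi_j$. So $\mathrm{rev}(p^j,u^j)\le G_j+\pi_j(p^j)+h$. Now Theorem 1, (2) and (4) show that epoch $j$ earns at least
$$\mathrm{rev}(p^j,u^j)-\pi_j(p^j)-2h-C\sqrt{hG_j}\ \ge\ \mathrm{rev}(p^j,u^j)-C\pi_j(p^j),$$
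where we used $\pi_j\ge2\sqrt{hG_j}\ge2h$.

Fix a power of two $\eta\le1$, and bound $\pi_j$ by its term at $\eta_j=\max\{\eta,2^{-j}\}$. Since $h/\eta_j\le\eta_jG_j$,
$$\pi_j(p^j)\le C_0\Big(2\eta_jG_j+\frac{Q_\eta(p^j)+D(p^j)}\eta\Big).$$
Also $\sum_j\eta_jG_j\le\eta\sum_jG_j+h/\eta$. By (1) and (5), there is an absolute constant $C_1\ge1$ with
$$\mathrm{rev}(p,\overline v)\le R+C_1\eta R+C_1\Lambda_\eta(p)/\eta.$$
Choose $\eta\in(\frac\epsilon{2C_1},\frac\epsilon{C_1}]$. Then $\Lambda_\eta\le C\Lambda_\epsilon$, and (3) follows.

For (a), let $k(p)\le k$ and $0<V(p)\le V$; the case $V(p)=0$ is immediate. We have $Q_\epsilon(p)\le Q_\epsilon(k,V)$ and $D(p)\le V\ln L(h)$. By Jensen's inequality, a change of size $\delta$ contributes to $D(p)$ at most
$$\int_0^\delta\ln L(h/x)\,dx\le\delta\ln\big(L(h/\delta)+1\big)\le2\delta\ln L(h/\delta).$$
Sum over the changes and apply Jensen's inequality again. As $(\ln L(x))/x$ is decreasing on $[1,\infty)$, this gives $D(p)\le2V\ln L(\rho)$, which proves (a).

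For (b), a monotone schedule has $Q_\epsilon(p)\le Q_\epsilon(k,h)$ and $D(p)\le\int_0^h\ln L(h/x)\,dx\le2h$. $\square$

Applying the theorem with $\epsilon/2$, we see that **Playout** is $(1+\epsilon)$-competitive as soon as the benchmark exceeds a constant times the following threshold. (The table is for large $h$ and small $\epsilon$.)

| Benchmark | Threshold |
|---|---|
| Schedules with at most $k\ge0$ changes | $(k+1)h/\epsilon^2$ |
| All monotone schedules | $\frac h{\epsilon^2}\ln^{3/2}\frac1\epsilon$ |
| All schedules of variation at most $V$ | $\frac1{\epsilon^2}\big(h+V(\ln\ln h+\ln^{3/2}\frac1\epsilon)\big)$ |

For comparison, the thresholds for a fixed price are of order $\frac h{\epsilon^2}(\ln\ln h+\ln\frac1\epsilon)$ in [5] and $\frac h{\epsilon^2}\ln\frac1\epsilon$ in [4]. We next show that no term of our additive loss can be improved, even by an auction designed for particular $\epsilon$, $k$ and $V$.

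**Theorem 4** *Let $h\ge2$ and $0<\epsilon\le1/12$. Every online auction has additive loss at least $c\,\Phi_\epsilon(k,V)$ against $\mathcal F_{k,V}$. Against monotone schedules with at most $k\ge1$ changes, it has loss at least $c\frac h\epsilon L(\min\{k,1/\epsilon\})^{3/2}$.*

**Proof.** Let the bidders be the points $(\tau,y)$ of a Poisson process on $[0,N]\times[1,h]$, ordered by time $\tau$. They arrive at rate one and have equal revenue valuations, so every auction earns at most $N$ in expectation.

A step function $P:[0,N]\to[1,h]$, chosen in hindsight, induces a schedule with no more changes or variation than $P$. Call its expected revenue minus $N$ its *gain*. If $P$ is always admissible and has gain at least $2\epsilon N$, the additive loss is at least $\epsilon N$.

We choose $P$ by inspecting the number of points $n_B$ in finitely many disjoint regions $B$, where later regions may depend on earlier counts. Let $\mu_B$ be the *mass* of $B$, that is, its expected number of points. Each region will lie entirely *above* $P$ (meaning $y\ge P(\tau)$) or entirely below it. Given the counts, the process outside the regions is still Poisson, and the points in each region are independent samples from its normalized intensity. Therefore
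$$\text{gain}=\mathbb E\sum_{B\text{ above }P}(n_B-\mu_B)\,\overline P_B,\tag{6}$$
where $\overline P_B$ is the intensity-weighted average of $P(\tau)$ over $B$.

All masses will be positive integers. A Poisson variable $Z$ with integer mean $\mu\ge1$ has median $\mu$ [9]. By Stirling's formula it also satisfies
$$\Pr[Z=\mu]\ge\frac1{e\sqrt\mu},\qquad \mathbb E(Z-\mu)_+=\mu\Pr[Z=\mu]\ge\frac{\sqrt\mu}3.$$
To *test* $B$, accept it if $n_B>\mu_B$ and reject it if $n_B<\mu_B$. Break ties with an independent coin, so that acceptance has probability exactly $1/2$. Suppose that $P\ge h/2$ and that exactly the accepted regions lie above $P$. Then each test contributes at least $h\sqrt{\mu_B}/6$ to (6), in expectation given the earlier tests.

*First construction: loss $c(h+V)/\epsilon$.* Let $\nu=\lfloor1/(12\epsilon)\rfloor\ge1$. Take $\lfloor V/h\rfloor+1$ blocks of time, each of length $h\nu^2$. In each block test the region of valuations in $[h/2,h)$, which has mass $\nu^2$. Use price $h/2$ on the block if the region is accepted, and $h$ otherwise. There are at most $k$ changes, and the variation is at most $V$. Each block gains at least $h\nu/6\ge2\epsilon h\nu^2$. So the loss is at least $\epsilon N\ge c(h+V)/\epsilon$.

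From now on assume $V>0$, and put
$$w=\tfrac12\min\{V,h\},\qquad\kappa=w/h,\qquad M=\lfloor V/(2w)\rfloor\ge V/(4w).$$

*Second construction: the power $3/2$.* Let $r=\lfloor\frac1{11}\log_2(\kappa\min\{\rho,1/\epsilon\})\rfloor$, and suppose that $r\ge1$. Take $M$ blocks of length $t=wr^{3/2}/(128\epsilon)^2$. Within a block use coordinates $(x,z)\in[0,1]^2$, for time $xt$ and price $h/2+wz$. The intensity is at least $tw/h^2$ per unit area in these coordinates.

Let $\theta=1/(4\sqrt r)$ and $f_0(x)=x$. For $0\le j<r$, we obtain $f_{j+1}$ from $f_j$ as follows. Divide $[0,1]$ into intervals of length $\lambda=16^{-j}$; the function $f_j$ is linear on each. Call an interval *active* if the slope there lies in $[\frac12,\frac32]$. For an active interval $I$, consider
$$\{(x,z):x\text{ in the middle half of }I,\ |z-f_j(x)|\le\theta\lambda/8\}.$$
Its mass is at least
$$m_j=\frac{\theta\lambda^2tw}{8h^2}\ge8r\Big(\frac\kappa{128\,\epsilon\,16^r}\Big)^2\ge1.$$
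Test a subregion of mass $\lfloor m_j\rfloor$. On $I$, subtract the tent $\theta\,\mathrm{dist}(x,\partial I)$ from $f_j$ if the subregion is accepted, and add the tent otherwise. On inactive intervals make no change.

All slopes stay in $[0,2]$, so each $f_j$ is nondecreasing from $0$ to $1$. Let $P$ be given by sampling $f_r$ on $2^{11r}$ equal steps. This moves the curve by at most $2\cdot2^{-11r}\le\theta16^{-r}$.

A region tested at stage $j$ is at vertical distance at least $\theta\lambda/8$ from $f_{j+1}$. Later stages move the curve by at most $\theta\lambda/30$ in total, and the sampling moves it by at most $\theta\lambda/16$. Later regions lie within $\theta\lambda/128$ of a later curve. Hence the regions are disjoint, and exactly the accepted ones lie above $P$. Over all blocks, $P$ has variation at most $2wM\le V$ and at most $M2^{11r}\le M\kappa\rho\le k$ changes.

For almost every $x$, the slope $f_j'(x)$ is a martingale that starts at $1$ and has steps of size at most $\theta$. Its variance is at most $r\theta^2=1/16$. By Chebyshev's inequality, each interval is active with probability at least $3/4$. Each block therefore gains at least
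$$\sum_{j<r}\frac34\,16^j\cdot\frac h6\sqrt{m_j/2}=\frac{r^{3/4}\sqrt{tw}}{64}=2\epsilon t.$$
The loss is at least $\epsilon tM\ge cVr^{3/2}/\epsilon$.

*Third construction: the iterated logarithm.* Let $d=\lfloor\log_2(\kappa\min\{\rho,h\})\rfloor$, and suppose that $d\ge e^{64}$. Put
$$z=\lfloor\tfrac12\sqrt{\ln d}\rfloor\ge4,\qquad\nu=\lfloor z/(10\epsilon)\rfloor,\qquad\mu=\nu^2,\qquad N=2\mu wM\in[\mu V/2,\mu V].$$
For $b=1,\dots,d$ let $a_b=w2^{-b}$. Note that $a_d\ge\max\{1,h/\rho\}$. At level $b$, divide time into windows of length $2\mu a_b$. For each window inspect the region (window)$\,\times[a_b,2a_b)$. These regions are disjoint and have mass $\mu$.

Call a window *lucky* if its count is at least $\mu+z\nu$, and let $q$ be the probability of this. Chebyshev's inequality gives $q\le1/16$. For $j\ge1$,
$$\Pr[Z=\mu+j]=\Pr[Z=\mu]\prod_{i=1}^j(1+i/\mu)^{-1}\ge\frac{e^{-j^2/\mu}}{e\nu}.$$
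Summing over $z\nu\le j<(z+1)\nu$ gives $q\ge e^{-(z+1)^2-1}\ge1/d$.

Let $b(\tau)$ be the least level at which the window containing $\tau$ is lucky, or $d$ if there is none. Set $P(\tau)=a_{b(\tau)}$. The windows are nested, so time is partitioned into windows on each of which $P$ equals the window's length divided by $2\mu$. Thus $P$ has variation at most $N/\mu\le V$ and at most $N/(2\mu a_d)\le k$ changes.

The level $b$ region at time $\tau$ lies above $P$ if $b\le b(\tau)$, and below it otherwise. Let $\xi_b(\tau)$ be its count minus $\mu$. Then (6) becomes
$$\text{gain}=\frac1{2\mu}\int_0^N\mathbb E\sum_{b\le b(\tau)}2^{b-b(\tau)}\xi_b(\tau)\,d\tau.$$
Fix $\tau$ and condition on which levels are lucky. A lucky $\xi_b$ has mean $g\ge z\nu$, and an unlucky one has mean $-gq/(1-q)\ge-g/15$. With probability at least $1-1/e$ the sum contains a lucky term, whose coefficient is $1$. The coefficients of the unlucky terms total at most $2$. So the integrand is at least $(1-\frac1e-\frac2{15})g\ge2g/5$, and the gain is at least $Nz/(5\nu)\ge2\epsilon N$. The loss is at least $\epsilon N\ge cV(\ln d)/\epsilon$.

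*Combining the bounds.* Let $S=1+\ln(1/\kappa)$. Either $\kappa=1/2$ or $V=2\kappa h$, so $VS^{3/2}\le C(h+V)$. Moreover,
$$L(\min\{\rho,1/\epsilon\})\le C(S+r),\qquad\ln L(\min\{\rho,h\})\le C(S+\ln d),$$
where $r$ or $\ln d$ is replaced by zero if its construction does not apply. So $\Phi_\epsilon(k,V)$ is at most a constant times the largest of our lower bounds.

For monotone schedules, use the first construction with a single block, and the second with $V=h$. In the latter case $M=1$, $\rho=k$, and $P$ is nondecreasing. Reversing time gives the same bound for nonincreasing schedules. $\square$

## 3 Random bidders: the equal revenue estimate

We now prove Theorem 2. We first approximate step functions by small families. We then bound $X$ on schedules that stay at one price scale, and finally cut an arbitrary schedule into such pieces.

We use Bernstein's inequality [6] in the following form. A sum of independent centered variables, each at most $a$ in absolute value and with total variance at most $\sigma^2$, exceeds $\sqrt{2\sigma^2x}+ax$ with probability at most $e^{-x}$. The variances are simple: for prices $s\le s'$,
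$$\mathbb E\big(s'\mathbf 1[y_i\ge s']-s\mathbf 1[y_i\ge s]\big)^2=s'-2s+s=s'-s.\tag{7}$$

**Lemma 5** *There are finite sets $T_n\subset L^1[0,1]$, $n\ge0$, with $\ln|T_n|\le C2^n$ and the following property. Let $f:[0,1]\to[0,1]$ vanish outside an interval $I$. Suppose that on $I$ it is a step function with $k$ jumps and variation $w\le1$. Then its $L^1$ distance $d_n$ from $T_n$ is at most $C2^{-n}$, and for all $r\ge0$,*
$$\sum_{n=0}^r\sqrt{2^nd_n}\le C\Big(1+\sqrt w\,L(\min\{k,2^r\})^{3/4}\Big).$$
*The second term is read as zero if $k=0$.*

**Proof.** We first construct sets $S_n$ of nondecreasing functions $[0,1]\to[0,1]$, with $\ln|S_n|\le C2^n$, such that every nondecreasing $g:[0,1]\to[0,1]$ satisfies
$$\sum_n\big(2^n\,\mathrm{dist}(g,S_n)\big)^2\le C.\tag{8}$$

For $s\in[0,2]$, let $\phi_g(s)$ be the length of $\{x:x+g(x)\le s\}$. Then $\phi_g$ is 1-Lipschitz and $\phi_g(0)=0$. These sets are initial intervals, so Fubini's theorem gives $\|\phi_g-\phi_{\tilde g}\|_1=\|g-\tilde g\|_1$.

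Expand $\phi_g'=\sum_{j\ge0}e_j$ in the Haar system on $[0,2]$. Here $e_0$ is constant, and for $j\ge1$, $e_j$ lies in the span of the Haar functions with support of length $2^{2-j}$. Call the $j$th space $H_j$; its dimension is at most $2^j$. The norms $\beta_j=\|e_j\|_2$ satisfy $\sum_j\beta_j^2\le2$. For $e\in H_j$, the primitive $\int_0^se$ vanishes at the left end of each dyadic interval of length $2^{2-j}$. Its $L^1$ norm is therefore at most $C2^{-j}\|e\|_2$.

Fix $n$. For each $j\le n$, round $\beta_j$ up to a number $b_j\in\{2,1,\dots,2^{-n}\}$, so that $b_j\le2\beta_j+2^{-n}$. Replace $e_j$ by the nearest point of a fixed $4^{j-n}b_j$-net of the ball of radius $b_j$ in $H_j$. By the usual volume bound, the net needs at most $(3\cdot4^{n-j})^{2^j}$ points. Discard the $e_j$ with $j>n$, and integrate.

The logarithm of the number of possible results is at most
$$\sum_{j\le n}\big(\ln(n+2)+2^j\ln(3\cdot4^{n-j})\big)\le C2^n.$$
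The result differs from $\phi_g$ in $L^1$ by at most
$$C\sum_{j\le n}2^{-j}4^{j-n}b_j+C\sum_{j>n}2^{-j}\beta_j\le C2^{-n}\Big(2^{-n}+\sum_j2^{-|n-j|}\beta_j\Big).$$
By Young's convolution inequality, the last bracket has bounded $\ell^2$ norm as a sequence in $n$. For each possible result, put into $S_n$ a nondecreasing $\tilde g$ for which $\phi_{\tilde g}$ is nearest to it, up to an error $4^{-n}$. The triangle inequality gives (8).

Now let $T_n$ consist of two families.

- The functions $\mathbf 1_{I}\cdot(c_0+w(g-\tilde g))$ with $g,\tilde g\in S_n$, where $c_0$, $w$ and the ends of $I$ are multiples of $4^{-n}$ in $[0,1]$.
- The step functions with at most $2^{n/2}+2$ jumps whose values and jump positions are multiples of $4^{-n}$ in $[0,1]$.

Then $\ln|T_n|\le C2^n$. Separating upward from downward jumps, write $f=\mathbf 1_I\cdot(c_0+w(g-\tilde g))$ with $g,\tilde g:[0,1]\to[0,1]$ nondecreasing. The first family gives $2^nd_n\le C2^{-n}+wx_n$, where $\sum_nx_n^2\le C$ by (8). In particular $d_n\le C2^{-n}$.

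When $2^{n/2}\ge k$, the second family gives $d_n\le C2^{-3n/2}$, so these $n$ contribute $O(1)$ to the sum. The number $K$ of other indices $n\le r$ is at most $C\,L(\min\{k,2^r\})$. Over those indices, Hölder's inequality gives $\sum\sqrt{x_n}\le K^{3/4}(\sum x_n^2)^{1/4}$. $\square$

For $a\in[1,h]$, an *$a$-piece* is a schedule on an interval of indices that has prices in $[a/4,a]\cap[1,h]$ and variation at most $a$.

**Lemma 6** *Let $\eta=2^{-r}$ for an integer $r\ge0$. Let $J$ be an interval of $t$ indices, where $t$ is a multiple of $1/\eta$, and let $u\ge0$. With probability at least $1-e^{-u}$, every $a$-piece $p$ on a subinterval of $J$ satisfies*
$$X(p)\le C\Big(\eta t+\frac{a(1+u)+Q_\eta(p)}\eta\Big).\tag{9}$$

**Proof.** Put $m=1/\eta$. Extend each piece to $J$ by the price $1$, which does not change $X$; the quantities $k(p)$, $V(p)$ and $Q_\eta(p)$ still refer to the original piece. Rescale $J$ to $[0,1]$. Then $f=(p-1)/a$ satisfies the hypothesis of Lemma 5, with $w=V(p)/a$.

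Replace each member of $T_n$ by a nearest extended piece, in this normalization. We obtain families of size $e^{C2^n}$ in which every piece $p$ has an approximation $p^n$ with $\sum_i|p_i-p_i^n|\le2tad_n$. Set $p^{-1}\equiv1$ and $d_{-1}=1$.

Apply Bernstein's inequality, with (7) and $x=C2^n+u$, to every possible difference $X(p^n)-X(p^{n-1})$. By a union bound, with probability at least $1-e^{-u}/2$, all pieces satisfy
$$\begin{aligned}X(p^r)&\le C\sum_{n=0}^r\Big(\sqrt{ta(d_n+d_{n-1})(2^n+u)}+a(2^n+u)\Big)\\&\le C\sqrt{ta}\,\Big(1+\sqrt u+\sqrt w\,L(\min\{k(p),m\})^{3/4}\Big)+Cam(1+u).\end{aligned}$$
Since $V(p)\le a\le h$, we have $aw\,L(\min\{k(p),m\})^{3/2}\le Q_\eta(p)$. Using $\sqrt{tx}\le\eta t+x/\eta$, we see that $X(p^r)$ is bounded as in (9).

It remains to compare $p$ with $p^r$. Divide $J$ into $m$ equal cells. Let $I$ be the interval of the piece, and let $I'$ be the union of the cells that meet $I$. On each such cell, round the least price of the piece down, and the greatest up, to multiples of $a/m$. Raise the lower value to $\max\{1,a/4\}$ if it is smaller. Call the results $\alpha_i$ and $\beta_i$, for $i\in I'$. Then
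$$\alpha_i\le p_i\le\beta_i\text{ on }I,\qquad|I'|\le|I|+2t/m,\qquad\sum_{i\in I'}(\beta_i-\alpha_i)\le3ta/m.$$

In units of $a/m$, each rounded sequence has at most $m$ terms, starts in $[0,m]$, and has variation at most $2m$. There are at most $(m+1)2^m\binom{3m}m$ such sequences of a given length. So $(I',\alpha,\beta,p^r)$ takes at most $e^{Cm}$ values.

Let $W=\sum_{i\in I'}\beta_i\mathbf 1[y_i\ge\alpha_i]$. This is at least the revenue of the piece, and $\mathbb EW=\sum_{I'}\beta_i/\alpha_i\le|I|+14t/m$. Extending $\alpha$ to $J$ by $1$, we get
$$X(p)-X(p^r)\le14\eta t+\sum_{i\in I'}(\beta_i-\alpha_i)\Big(\mathbf 1[y_i\ge\alpha_i]-\frac1{\alpha_i}\Big)+\big(X(\alpha)-X(p^r)\big).$$
The middle sum has variance at most $\sum(\beta_i-\alpha_i)^2/\alpha_i\le9ta/m$. The last term has variance $\sum|\alpha_i-p^r_i|\le5ta/m+2tad_r\le Cta/m$.

Apply Bernstein's inequality and a union bound once more. With probability at least $1-e^{-u}/2$, for all pieces, both terms are at most
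$$C\sqrt{ta(m+u)/m}+Ca(m+u)\le C\big(\eta t+a(1+u)/\eta\big).\qquad\square$$

**Proof of Theorem 2.** For integers $b,s\ge0$ with $2^b\le h$, put
$$a=h2^{-b},\qquad t=2^st_b,\qquad\omega=e^{-2^s}(b+2)^{-2},$$
where $t_b$ is the power of two in $[a/\eta^2,2a/\eta^2)$. Note that $\sum_{b,s}\omega\le C$. The *windows of type $(b,s)$* are the $K=\lceil G/t\rceil$ index intervals $(it,(i+2)t]$, $0\le i<K$.

*One window.* Fix such a window $J$. For a large absolute constant $C_2$, define the *excess* of an $a$-piece $p$ in $J$ to be
$$X(p)-C_2\Big(\eta t+\frac{a\ln(b+2)+Q_\eta(p)}\eta\Big).$$
Let $Y_J$ be the positive part of the largest excess, and let $\sigma=C_2a/\eta$. Apply Lemma 6 with $u=2^{s+1}+4\ln(b+2)+x$. Since $2^sa/\eta\le\eta t$, we obtain
$$\Pr[Y_J>\sigma x]\le\omega^2e^{-x}\qquad(x\ge0).$$

Let $N_J$ be the largest number of disjoint subintervals of $J$ that carry a piece of positive excess. This number is found by scanning $J$ from the left and restarting whenever such a subinterval has been completed. After a restart the remaining $y_i$ are fresh, and they contain another such subinterval with probability at most $\omega^2$. So $\Pr[N_J\ge n]\le\omega^{2n}$.

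The total excess of any collection of disjoint $a$-pieces in $J$ is at most $N_JY_J$. The two tail bounds and the Cauchy–Schwarz inequality give
$$\mathbb E\,N_JY_J\le C\sigma\omega^2,\qquad\mathbb E(N_JY_J)^2\le C\sigma^2\omega^2.$$

*All windows.* Let $S_{b,s}$ be the sum of $N_JY_J$ over the windows of type $(b,s)$. Each window overlaps at most two others of its type. Hence $\mathbb ES_{b,s}\le CK\sigma\omega$ and $\mathrm{Var}\,S_{b,s}\le CK\sigma^2\omega^2$. The inequality $(x-\theta)_+\le x^2/(4\theta)$, for $\theta>0$, gives
$$\mathbb E\big(S_{b,s}-\mathbb ES_{b,s}-K\sigma\omega\big)_+\le C\sigma\omega.$$
We have $\sigma\le Ch/\eta$ and $K\sigma\le C(\eta G+h/\eta)$. Summing over types,
$$\sum_{b,s}S_{b,s}\le C(\eta G+h/\eta)+Z,\qquad\text{where }Z\ge0\text{ and }\mathbb EZ\le Ch/\eta.\tag{10}$$

*Cutting a schedule.* Let $p$ be any schedule of length at most $G$. Cut it greedily from the left: a part that starts at price $q$ continues as long as its variation is at most $q/3$. Its prices lie in $[2q/3,4q/3]$. Let $a=h2^{-b}$ be the least number of this form that is at least every price in the part. Then the part is an $a$-piece, and $a/4\le q\le a$.

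Consider a part other than the last. From its start to the start of the next part, the price travels more than $q/3\ge a/12$. The first $q/3$ of this travel takes place at heights $x\le\min\{h,4a/3\}$, where $\ln L(h/x)\ge c\ln(b+2)$. So this stretch contributes at least $ca\ln(b+2)$ to $D(p)$. The last part has $a\ln(b+2)\le h$. Thus
$$\sum_{\text{parts}}a\ln(b+2)\le C\big(h+D(p)\big).\tag{11}$$

For a part on the interval $I$, take the least $s\ge0$ with $t=2^st_b\ge|I|$, and assign the part to a window of type $(b,s)$ that contains it. Then $\eta t\le2\eta|I|+2a/\eta$. Add up $X$ over the parts, and use (1), (10) and (11). This gives
$$X(p)\le C\Big(\eta G+\frac{h+D(p)+Q_\eta(p)}\eta\Big)+Z$$
for all $p$ simultaneously, which is the theorem. $\square$

## 4 Extensions and Conclusions

The auction need not know $h$. Run **Playout** with a cap $H$, initially $2$. When a bid exceeds the cap, restart with $H$ equal to twice that bid. If $h$ is the largest valuation, the caps are at most $2h$ and sum to at most $4h$, and the bids that cause restarts sum to at most $2h$. Between restarts, clipping a schedule at $H$ does not lower its revenue or raise $k$, $V$ or $D$. Finally, $Q_\epsilon$ and $D$ are nondecreasing in the parameter $h$, and grow by at most a constant factor when it is doubled. Summing (3) over the runs and using (1), we recover Theorem 3 with a larger constant.

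Since **Playout** does not depend on $\epsilon$, we may also optimize $\epsilon$ afterwards. Against the best monotone schedule, with revenue $\mathcal M\ge h$, the auction earns $\mathcal M-O\big(\sqrt{h\mathcal M}\,L(\mathcal M/h)^{3/4}\big)$. Against the best schedule with $k$ changes, with revenue $\mathcal M$, it earns $\mathcal M-O\big(\sqrt{(k+1)h\mathcal M}\big)$.

We have determined, up to an absolute constant, the additive loss needed to compete with moving prices, and shown that one auction attains it for all parameters. We have not optimized the constants, and we make no claim about the time needed to test membership in the targets. Our auction uses the full bids, and we leave open the corresponding question for posted prices.
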